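# Γ-convergence for Robin control problems with rough controls, and a free control on the Dirichlet–Neumann interface

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a family of minimum problems

$$(\mathcal P_\varepsilon)\qquad \min\{F_\varepsilon(y,u):(y,u)\in Y\times\mathcal U\},$$

where $Y$ and $\mathcal U$ are Hilbert spaces of states and controls. A Γ-limit of the family [8] identifies the limit of the optimal pairs, provided that they converge. A quadratic cost makes them only weakly compact, so we use the following stronger notion, due to Mosco [15].

**Definition 1.1** *The functionals $F_\varepsilon$ Γ-converge to $F$ in the sense of Mosco if, along every sequence $\varepsilon\to0^+$:*

(i) *$F(y,u)\le\liminf F_\varepsilon(y_\varepsilon,u_\varepsilon)$ whenever $(y_\varepsilon,u_\varepsilon)\rightharpoonup(y,u)$;*

(ii) *every $(y,u)$ is the strong limit of pairs with $F_\varepsilon(y_\varepsilon,u_\varepsilon)\to F(y,u)$.*

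Let the boundary of $\Omega\subset\mathbb R^n$ be divided into two parts $\Gamma_0$, $\Gamma_1$. For $0\le s\le 1/2$ we minimize

$$J(y,u)=\int_0^T\big(\|y(t)\|_{L^2(\Omega)}^2+\|u(t)\|_{U_s}^2\big)dt,\qquad U_s=H^s(\Gamma_0)\times X, \tag{1.1}$$

where $X$ is a space of Neumann data and $u=(u_0,u_1)$. The state equation is

$$y_t=A(x,D)y\ \text{ in }\Omega,\qquad \vartheta_\varepsilon\frac{\partial y}{\partial\nu_A}+(1-\vartheta_\varepsilon)y=u\ \text{ on }\partial\Omega,\qquad y(0)=y_0, \tag{1.2}$$

with $A(x,D)=\sum D_i(a_{ij}D_j)$ and

$$\vartheta_\varepsilon(x)=\max\Big\{\varepsilon,\ 1-\varepsilon-\frac{1-2\varepsilon}{\varepsilon}\operatorname{dist}(x,\Gamma_1)\Big\}.$$

The formal limit of (1.2) is the mixed problem

$$y_t=A(x,D)y\ \text{ in }\Omega,\qquad y=u_0\ \text{ on }\Gamma_0,\qquad \frac{\partial y}{\partial\nu_A}=u_1\ \text{ on }\Gamma_1,\qquad y(0)=y_0. \tag{1.3}$$

Acquistapace and Briani [1, Theorem 4.6] proved Γ-convergence to the control problem for (1.3), in the strong topologies, for controls with values in $V=H^{1/2}_{00}(\Gamma_0)\times H^{-1/2}(\Gamma_1)$. Their theorem does not reach the energy space $H^{1/2}(\Gamma_0)\times[H^{1/2}_{00}(\Gamma_1)]^*$. We remove this restriction and go down to Dirichlet controls in $L^2$, where the limit changes its nature.

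**(a)** For strongly parabolic systems with bounded measurable coefficients, on Lipschitz domains with a Lipschitz interface (or, more generally, under (H3) below), Mosco convergence holds for every $s\in[0,1/2]$. The optimal pairs converge strongly. The limit constraint is the very weak form of (1.3) (Theorem 4.1).

For the next two results we take the heat equation in any dimension $n\geq2$, with smooth boundary and a smooth nonempty interface $\Sigma=\overline{\Gamma_0}\cap\overline{\Gamma_1}$.

**(b)** If $0<s\le1/2$, the limit state is determined by the control. The control-to-state maps converge in norm with exact order $\varepsilon^s$, and the optimal pairs converge at least at this rate (Theorem 4.3).

**(c)** If $s=0$, the limit problem has an additional control, which acts on $\Sigma$ and costs nothing. Its optimal value $\hat v$ belongs to $L^2((0,T)\times\Sigma)$, and the minima and the optimal controls satisfy

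$$m_\varepsilon=m+\frac{\|\hat v\|^2+o(1)}{|\log\varepsilon|},\qquad \|\hat u_\varepsilon-\hat u\|=\frac{\|\hat v\|+o(1)}{|\log\varepsilon|^{1/2}}$$

(Theorem 4.4). We have $\hat v\ne0$ for all $y_0$ outside a closed subspace of infinite codimension. For these data the optimal states do not converge to the usual solution of (1.3) with control $\hat u$.

Robin penalization of rough Dirichlet data and controls is studied in [3], [4], [5], [7], [9], in situations where the limit state equation is well posed. For the mixed heat equation, convergence of optimal distributed and Neumann controls is proved in [14], [17], with a fixed Dirichlet datum. Dirichlet control in $L^2$ near corners is treated in [2], where all singular exponents exceed $1/2$. The exponent in (c) is exactly $1/2$, so the adjoint flux need not be square integrable. The layer of width $\varepsilon$ at the interface, and the logarithm it produces, were analysed for the stationary planar problem with fixed data by Costabel and Dauge [10]; see also [12]. We know of no earlier description of their effect on the control problem.

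Section 2 studies the very weak mixed problem and constructs $\hat v$. Section 3 contains the estimates for (1.2). The convergence theorems are proved in Section 4.

We write $H=L^2(\Omega)$, $H^k=H^k(\Omega)$ and $Y=L^2(0,T;H)$. Functions take values in $\mathbb R^N$; complex systems are included by separating real and imaginary parts. Norms and scalar products without a subscript are those of the relevant $L^2$ space, or of the space $\mathcal U_0$ defined below. The parameter $\varepsilon$ is small and $\ell=|\log\varepsilon|$. Positive constants $c,C$ do not depend on $\varepsilon$ or on the scale parameters $\rho$, $\rho_k$.

## 2 The mixed problem

The following assumptions hold throughout.

**(H0)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz open set.

**(H1)** $y_0\in H$. The space $X$ is a Hilbert space, and a Neumann datum $u_1\in X$ acts through a fixed operator $\mathcal N\in\mathcal L(X,H^{-1/2}(\partial\Omega))$.

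**(H2)** The matrices $a_{ij}$ are bounded and measurable, and $\sum a_{ij}(x)\eta_j\cdot\eta_i\ge c\sum|\eta_i|^2$ for all $\eta_1,\dots,\eta_n\in\mathbb R^N$.

**(H3)** $\Gamma_0,\Gamma_1$ are nonempty, disjoint and relatively open, and their union has full measure in $\partial\Omega$. There is $c_0>0$ such that, for $x\in\Gamma_0$ and $0<r<c_0$, the set $\Gamma_0\cap B(x,r)$ contains $\partial\Omega\cap B(x',c_0r)$ for some $x'\in\partial\Omega$.

A Lipschitz interface satisfies (H3). In (H1) we may take $X=L^2(\Gamma_1)$ or $X=[H^{1/2}(\Gamma_1)]^*$, with $\mathcal N$ the extension by zero. We may also take $X=[H^{1/2}_{00}(\Gamma_1)]^*$, with $\mathcal N$ any bounded linear extension of functionals from the closed subspace $H^{1/2}_{00}(\Gamma_1)$ to $H^{1/2}(\partial\Omega)$. Such a choice is needed to give (1.2) a meaning, and the limit problem does not depend on it.

The space $H^{1/2}(\Gamma_0)$ consists of the traces on $\Gamma_0$ of $H^1$ functions. We put $H^s(\Gamma_0)=[L^2(\Gamma_0),H^{1/2}(\Gamma_0)]_{2s}$, with any equivalent Hilbert norm if $s>0$, and denote its dual by $H^{-s}$. Let $U_{-s}=H^{-s}\times X$ and $\mathcal U_{\pm s}=L^2(0,T;U_{\pm s})$.

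Let $L$ be the operator in $H$ associated with the form

$$a(y,\varphi)=\sum_{i,j}\int_\Omega a_{ij}D_jy\cdot D_i\varphi$$

on $H^1_{\Gamma_0}=\{\varphi\in H^1:\varphi|_{\Gamma_0}=0\}$. Put $\mathcal D=D(L^*)$ and $\|\psi\|_{\mathcal D}=\|(1+L^*)\psi\|$. The inward flux $\gamma:\mathcal D\to H^{-1/2}$ is defined by

$$\langle\varphi,\gamma\psi\rangle=(\varphi,L^*\psi)-a(\varphi,\psi),\qquad\varphi\in H^1, \tag{2.1}$$

and we set $B^*\psi=(\gamma\psi,\mathcal N^*\psi)$. The embeddings $\mathcal D\subset H^1$ and $H\subset(H^1)^*$ are compact, so $B^*:\mathcal D\to U_{-1/2}$ is compact.

By (H2), $\|(\lambda+L)^{-1}\|\le C/|\lambda|$ for $\operatorname{Re}\lambda\ge1$. By Plancherel's theorem, the *adjoint state* of $f\in Y$, defined by

$$-p'+L^*p=f,\qquad p(T)=0,$$

satisfies

$$\|p'\|+\|p\|_{L^2(0,T;\mathcal D)}\le C\|f\|. \tag{2.2}$$

Define $S\in\mathcal L(\mathcal U_{1/2},Y)$ by $S^*f=B^*p$, and let $h(t)=e^{-tL}y_0$. For $u\in\mathcal U_{1/2}$, the usual solution of (1.3) is $h+Su$. To see this, for $u\in U_{1/2}$ let $Gu\in H^1$ be the variational solution of the stationary mixed problem for $1-A(x,D)$ with boundary data $u$. By (2.1), $(Gu,(1+L^*)\psi)=\langle u,B^*\psi\rangle$. Hence

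$$Su(t)=(1+L)\int_0^te^{-(t-t')L}Gu(t')\,dt', \tag{2.3}$$

which is the representation used in [1], written with a shifted Green map.

For rougher controls we use those test functions for which transposition makes sense. Let $\mathcal D_s=\{\psi\in\mathcal D:\gamma\psi\in H^{-s}\}$, with the graph norm.

**Definition 2.1** *The set $\mathcal G_s$ of very weak solutions of (1.3) consists of the pairs $(y,u)\in Y\times\mathcal U_s$ such that*

$$(y,-p'+L^*p)=(y_0,p(0))+\int_0^T\langle u,B^*p\rangle\,dt \tag{2.4}$$

*for all $p\in L^2(0,T;\mathcal D_s)\cap H^1(0,T;H)$ with $p(T)=0$.*

It suffices to test with $p=\theta(t)\psi$, where $\psi\in\mathcal D_s$, $\theta\in C^1[0,T]$ and $\theta(T)=0$. Indeed, a one-sided mollification in time shows that these functions span a dense subspace.

**Proposition 2.2** *We have $\mathcal G_{1/2}=\{(h+Su,u):u\in\mathcal U_{1/2}\}$, and $\mathcal G_s$ is the closure of $\mathcal G_{1/2}$ in $Y\times\mathcal U_s$.*

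**Proof.** The first claim holds because $\mathcal D_{1/2}=\mathcal D$. The set $\mathcal G_s$ is closed, affine, and contains $\mathcal G_{1/2}$. Suppose that $(f,g)\in Y\times\mathcal U_{-s}$ is constant on $\mathcal G_{1/2}$. Then $S^*f=-g$, so the adjoint state of $f$ is admissible in (2.4). Thus $(f,g)$ is constant on $\mathcal G_s$, and the Hahn–Banach theorem concludes the proof. □

In the rest of this section we also assume:

**(H4)** $N=1$, $A(x,D)=\Delta$, and $\partial\Omega$ is $C^\infty$. The sets $\Gamma_0,\Gamma_1$ have as common relative boundary a nonempty compact $C^\infty$ submanifold $\Sigma$ of dimension $n-2$, without boundary.

Then $L$ is self-adjoint and positive definite. Near $\Sigma$ we use coordinates $(z,\xi,\eta)\in\Sigma\times Q$. Here $\eta$ is the distance from $\partial\Omega$, and $(z,\xi)$ are geodesic normal coordinates about $\Sigma$ in $\partial\Omega$, with $\xi>0$ on $\Gamma_0$. We write

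$$r=(\xi^2+\eta^2)^{1/2},\qquad Q_\rho=\{r<\rho,\ \eta>0\},\qquad Q=Q_{r_0}$$

with $r_0$ small. The volume and surface densities are smooth and equal $1+O(r)$. Moreover $\partial_\nu=-\partial_\eta$ and

$$\Delta=\Delta_\Sigma+\Delta_2+\mathcal R,\qquad\Delta_2=\partial_\xi^2+\partial_\eta^2, \tag{2.5}$$

where $\mathcal R$ has smooth coefficients and its second order coefficients are $O(r)$. If $n=2$, then $\Sigma$ is finite, with the counting measure, and all $z$-derivatives are absent.

Fix a smooth cutoff $\zeta(r)$, equal to $1$ for $r\le r_0/4$ and to $0$ for $r\ge r_0/2$. For $0<\rho\le1$ put

$$\sigma_\rho=2\zeta(r/\rho)\operatorname{Im}\sqrt{\xi+i\eta},\qquad\sigma=\sigma_1,\qquad M_\rho(\psi)=\rho^{-1/2}\|\psi\|_{H^1}+\rho^{1/2}\|\psi\|_{\mathcal D}.$$

Finally let $W=\mathcal D\cap H^2$.

We use the classical planar decomposition [13, Theorem 4.4.3.7]. Suppose that $\Psi\in H^1(Q)$ vanishes for $r\ge r_0/2$ and solves $\Delta_2\Psi=g\in L^2(Q)$ variationally, with zero Dirichlet data on $\{\eta=0,\xi>0\}$ and zero Neumann data on $\{\eta=0,\xi<0\}$. Then there is a unique $\kappa\in\mathbb R$ with $\Psi-\kappa\sigma\in H^2(Q)$, and

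$$|\kappa|+\|\Psi-\kappa\sigma\|_{H^2(Q)}\le C\|g\|. \tag{2.6}$$

The use of (2.6) on slices is also known; see [6]. We prove the version we need.

**Lemma 2.3** *Assume (H4). There is $K\in\mathcal L(\mathcal D,L^2(\Sigma))$ with the following properties, where $\psi\in\mathcal D$, $\Psi=\zeta\psi$, $\kappa=K\psi$ and $\psi^\flat=\Psi-\kappa\sigma$.*

(i) $\|(1-\zeta)\psi\|_{H^2}+\|\nabla_z\Psi\|_{H^1}+\|r\nabla^2\Psi\|+\|\psi^\flat\|_{L^2(\Sigma;H^2(Q))}\le C\|\psi\|_{\mathcal D}$.

(ii) *We have $\gamma\psi=\kappa\zeta\xi^{-1/2}+\gamma^\flat\psi$, where $\gamma^\flat\psi=\partial_\eta\psi^\flat-\partial_\nu((1-\zeta)\psi)$. The map $\gamma^\flat$ is bounded from $\mathcal D$ into $L^2(\Gamma_0)$ and, near $\Sigma$, into $L^2(\Sigma;L^4(0,r_0))$.*

(iii) $\|\kappa\|\le CM_\rho(\psi)$ *and* $\|\gamma^\flat\psi\|^2\le C(\|\psi\|_{H^1}+\|\kappa\|)\|\psi\|_{\mathcal D}$.

(iv) *We have $\mathcal D_0=\ker K=W$, and $\|\psi\|_{H^2}\le C\|L\psi\|$ on $W$. If $\kappa'\in C^\infty(\Sigma)$, then $\kappa'\sigma_\rho\in\mathcal D$ and $K(\kappa'\sigma_\rho)=\kappa'$.*

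(v) *The functions $\psi$ for which $K\psi$ is a finite sum of eigenfunctions of $\Delta_\Sigma$ are dense in $\mathcal D$. The space $W$ is dense in $H^1_{\Gamma_0}$.*

**Proof.** Sets of codimension two have zero capacity. Thus it is enough to check variational identities on functions vanishing near $\Sigma$, or near the origin in the case of $Q$.

(i) Local $H^2$ estimates (interior, Dirichlet and Neumann) bound the first term. Applied on balls of radius comparable with $r$, they also bound the third.

Let $\mathbf v$ be a smooth vector field on $\Sigma$. Let $\tilde\zeta(r)$ be a cutoff supported in $r<r_0$ and equal to $1$ for $r\le r_0/2$. Denote the flow of $\tilde\zeta\mathbf v$ by $\Phi_t$, and set

$$\partial^t\varphi=(\varphi\circ\Phi_t-\varphi)/t. \tag{2.7}$$

The flow leaves $\xi,\eta$ unchanged, so $\partial^t$ preserves $H^1_{\Gamma_0}$. Testing the equation for $\psi$ with $\partial^{-t}\partial^t\psi$ bounds the second term.

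Now (2.5) gives $\|\Delta_2\Psi\|\le C\|\psi\|_{\mathcal D}$. Applying (2.6) for almost every $z$ defines $K$ and bounds the last term.

(ii) For test functions vanishing near $\Sigma$, the identity is Green's formula. Traces of $H^1(Q)$ belong to $L^4$ and $\xi^{-1/2}\in L^{4/3}(0,r_0)$, so it extends to all test functions in $H^1$. The same trace theorem gives the bounds on $\gamma^\flat$.

(iii) Since $\partial_\eta\psi^\flat$ vanishes on $\{\eta=0,\xi<0\}$, the scaled Poincaré and trace inequalities give, for almost every $z$ and $\rho\le r_0$,

$$\|\partial_\eta\psi^\flat\|_{L^2(Q_\rho)}+\rho^{1/2}\|\partial_\eta\psi^\flat(\cdot,0)\|_{L^2(0,\rho)}\le C\rho\|\psi^\flat\|_{H^2(Q)}. \tag{2.8}$$

For $\rho\le r_0/4$ we have $\int_{Q_\rho}\partial_\eta\sigma=\frac43\rho^{3/2}$. Integrating $\kappa\partial_\eta\sigma=\partial_\eta\Psi-\partial_\eta\psi^\flat$ over $Q_\rho$ proves the first estimate, which is immediate for larger $\rho$. The second follows from (i) and the trace inequality $\|\varphi\|^2_{L^2(\partial\mathcal O)}\le C\|\varphi\|_{L^2(\mathcal O)}\|\varphi\|_{H^1(\mathcal O)}$, for $\mathcal O=Q$ and $\mathcal O=\Omega$.

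(iv) The first claims follow from (i), (ii) and $\xi^{-1/2}\notin L^2(0,r_0)$. The function $\kappa'\sigma_\rho$ lies in $H^1$, satisfies both boundary conditions, and has Laplacian in $L^2$ by (2.5). It equals $\kappa'\sigma$ near $\Sigma$.

(v) Let $\Pi^k$ be the spectral projection of $-\Delta_\Sigma$ for $[0,k]$, and let $\psi_k=(1-\zeta)\psi+\Pi^k\Psi$. Then $\psi_k-(\Pi^k\kappa)\sigma\in W$, so $\psi_k\in\mathcal D$ and $K\psi_k=\Pi^k\kappa$. The projections commute with $r,\partial_\xi,\partial_\eta$ and converge strongly to the identity in each $H^i(\Sigma)$. By (i), each of the three terms in (2.5), applied to $\Pi^k\Psi-\Psi$, tends to zero in $L^2$. Thus $\psi_k\to\psi$ in $\mathcal D$.

Finally, $\psi_k-(\Pi^k\kappa)\sigma_\rho\in W$ tends to $\psi_k$ in $H^1$ as $\rho\to0$, and $\mathcal D$ is dense in $H^1_{\Gamma_0}$. □

Let $\mathcal V=L^2((0,T)\times\Sigma)$. If $p$ is the adjoint state of $f$, we define $Z\in\mathcal L(\mathcal V,Y)$ and $S^\flat\in\mathcal L(Y,\mathcal U_0)$ by

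$$Z^*f=Kp,\qquad S^\flat f=(\gamma^\flat p,\mathcal N^*p).$$

Thus $Zv$ solves $y'+Ly=K^*v$ with $y(0)=0$. It is the state produced by a control $v$ on the interface. Taking $p=\theta(t)\kappa'\sigma$ shows that $Z^*$ has dense range, so $Z$ is injective.

**Proposition 2.4** *Assume (H4). If $s>0$, then $S$ extends continuously to $\mathcal U_s$ and $\mathcal G_s=\{(h+Su,u):u\in\mathcal U_s\}$. If $s=0$, then for every $u\in\mathcal U_0$ the states $y$ with $(y,u)\in\mathcal G_0$ form a translate of the infinite dimensional space $\overline{Z(\mathcal V)}$.*

**Proof.** If $s>0$, interpolation shows that restriction maps $H^s(\Gamma_0)$ continuously into $L^2(\Sigma;L^q(0,r_0))$ for some $q>2$. By Lemma 2.3(ii), $\gamma\in\mathcal L(\mathcal D,H^{-s})$, which proves the first claim. If $s=0$, Lemma 2.3(iv) turns (2.4) into the condition $(y-h,f)=(u,S^\flat f)$ for all $f\in\ker Z^*$. □

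We next show that for $s=0$ the optimal state uses an element of $Z(\mathcal V)$, and not merely of its closure. If $\psi\in W$, then $B^*\psi\in U_{1/2}$. We can therefore define

$$q(\psi,\varphi)=(L\psi,L\varphi)+\langle B^*\psi,B^*\varphi\rangle,\qquad\psi\in W,\ \varphi\in\mathcal D.$$

On $W$ this is a scalar product equivalent to that of $H^2$. Let $\Lambda$ be the positive definite self-adjoint operator in $H$ with

$$D(\Lambda)=W,\qquad\|\Lambda\psi\|^2=q(\psi,\psi).$$

Its inverse is compact. The restriction to $H^2$ matters here, as it does in the comparison between a hinged plate and the iterated Laplacian at a concave corner [16]. The next lemma measures its effect.

**Lemma 2.5** *Assume (H4). There is a linear map $\Upsilon:D(\Lambda^2)\to L^2(\Sigma)$ such that*

$$q(\psi,\varphi)-(\Lambda^2\psi,\varphi)=(\Upsilon\psi,K\varphi)\qquad\forall\varphi\in\mathcal D, \tag{2.9}$$

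$$\|\Upsilon\psi\|\le C\big(\rho^{-1/2}\|\Lambda\psi\|+\rho^{3/2}\|\Lambda^2\psi\|\big)\qquad\forall\rho\in(0,1]. \tag{2.10}$$

**Proof.** Let $\mathbf n$ be a smooth extension of $\nu$ to $\overline\Omega$, and let $P\psi=L\psi-\mathbf n\cdot\nabla\psi$. Using $-\mathbf n\cdot\nabla\psi$ as test function in the definition of $\gamma\varphi$, we get

$$|q(\psi,\varphi)-(P\psi,L\varphi)|\le C\|\psi\|_{H^2}\|\varphi\|_{H^1}. \tag{2.11}$$

We first estimate the derivatives of $P\psi$ along $\Sigma$. Since $\partial_\eta\tilde\zeta=0$ on $\eta=0$, the quotients (2.7) preserve $W$. Uniformly for small $t$, the commutator $[\Delta,\partial^t]$ is bounded from $H^2$ to $H$, and $(\partial^{-t})^*+\partial^t$ is bounded in $H$. In particular $\|\partial^tP\psi-L\partial^t\psi\|\le C\|\psi\|_{H^2}$.

Take $\varphi=\partial^{-t}\partial^t\psi\in W$ in $q(\psi,\varphi)=(\Lambda^2\psi,\varphi)$. By (2.11),

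$$\|L\partial^t\psi\|^2\le C\|\psi\|_{H^2}\big(\|\partial^t\psi\|_{H^2}+\|\Lambda^2\psi\|\big).$$

Lemma 2.3(iv) allows us to absorb $\|\partial^t\psi\|_{H^2}$. Let $g$ be the product of $P\psi$ and the volume density, restricted to $\Sigma\times Q_{r_0/2}$. We obtain

$$\|g\|\le C\|\Lambda\psi\|,\qquad\|\nabla_zg\|^2\le C\|\Lambda\psi\|\,\|\Lambda^2\psi\|. \tag{2.12}$$

Denote the left side of (2.9) by $\mathcal E(\varphi)$. This functional is continuous on $\mathcal D$ and vanishes on $W$. Put $\rho_k=2^{-k}\rho$. Let $\Pi_0$ and $\Pi_k$, $k\ge1$, be the spectral projections of $\sqrt{-\Delta_\Sigma}$ for $[0,1/\rho]$ and $(1/\rho_{k-1},1/\rho_k]$.

Suppose that $\kappa=K\varphi$ is a finite sum of eigenfunctions, and let $\varphi_k=(\Pi_k\kappa)\sigma_{\rho_k}$. Then $\varphi-\sum\varphi_k\in W$. Scaling gives

$$\rho_k^{-3/2}\|\varphi_k\|+\rho_k^{-1/2}\big(\|\varphi_k\|_{H^1}+\|\mathcal R\varphi_k\|\big)+\rho_k^{1/2}\|(\Delta_\Sigma+\Delta_2)\varphi_k\|\le C\|\kappa\|.$$

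The function $(\Delta_\Sigma+\Delta_2)\varphi_k$ lies in the range of $\Pi_k$. Hence (2.11) yields

$$|\mathcal E(\varphi_k)|\le C\|\kappa\|\big(\rho_k^{-1/2}\|\Pi_kg\|+\rho_k^{1/2}\|\Lambda\psi\|+\rho_k^{3/2}\|\Lambda^2\psi\|\big).$$

For $k\ge1$ we have $\|\Pi_kg\|\le2\rho_k\|\nabla_zg\|$. Summing and using (2.12), we find

$$|\mathcal E(\varphi)|\le C\|K\varphi\|\big(\rho^{-1/2}\|\Lambda\psi\|+\rho^{3/2}\|\Lambda^2\psi\|\big).$$

By Lemma 2.3(v) this holds for all $\varphi\in\mathcal D$. Since $K$ has dense range, the Riesz theorem gives a unique $\Upsilon\psi$. □

We can now give the synthesis of the limit problem for $s=0$. We use the familiar reduction of the optimality system to an equation of second order in time; see for instance [11].

**Theorem 2.6** *Assume (H4), let $s=0$, and let $(\hat y,\hat u)$ minimize $J$ on $\mathcal G_0$. Then:*

(i) *$\hat u\in\mathcal U_{1/2}$, and there is a unique $\hat v\in\mathcal V$ such that*

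$$\hat y=h+S\hat u+Z\hat v,\qquad\hat u=-S^\flat\hat y,\qquad Z^*\hat y=0; \tag{2.13}$$

(ii) *the map $y_0\mapsto\hat v$ is a bounded linear operator of infinite rank from $H$ to $\mathcal V$.*

**Proof.** *Step 1.* Let $\alpha=7/8$. We construct $p_0$, depending linearly on $y_0$, such that $\|\Lambda^\alpha p_0\|\le C\|y_0\|$ and

$$(p_0,\Lambda\coth(T\Lambda)\psi+L\psi)=(y_0,\psi)\qquad\forall\psi\in W. \tag{2.14}$$

For finite sums $f,g$ of eigenvectors of $\Lambda$, consider the entire function

$$\mathcal F(w)=(L\Lambda^{-w}f,\Lambda^{\bar w-1}g),$$

with the Hermitian product of the complexified space. It is bounded on vertical strips. Since $L$ is symmetric and $\|L\psi\|\le\|\Lambda\psi\|$, we have $|\mathcal F|\le\|f\|\|g\|$ on the lines $\operatorname{Re}w=0,1$, and hence between them. Therefore $\mathcal F(\alpha)=(\Theta f,g)$ for a contraction $\Theta$ on $H$.

If $g=f$, then $\mathcal F\ge0$ on $\operatorname{Re}w=1/2$. The maximum principle for $\operatorname{Re}\mathcal F$ in $1/2\le\operatorname{Re}w\le1$ gives

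$$(\Theta f,f)\ge-(2\alpha-1)\|f\|^2=-\tfrac34\|f\|^2.$$

Thus $\coth(T\Lambda)+\Theta$ is coercive, and we set

$$p_0=\Lambda^{-\alpha}\big(\coth(T\Lambda)+\Theta\big)^{-1}\Lambda^{\alpha-1}y_0.$$

Testing the equation for $\Lambda^\alpha p_0$ with $\Lambda^{1-\alpha}\psi$ proves (2.14) for eigenvectors $\psi$, and the general case follows by density. The same computation shows that $p_0$ is the only solution of (2.14) in $D(\Lambda^\alpha)$.

*Step 2.* We define a candidate by

$$p(t)=\frac{\sinh((T-t)\Lambda)}{\sinh(T\Lambda)}p_0,\qquad\hat y=-p'+Lp,\qquad\hat u=-B^*p,\qquad\hat v=\Upsilon p. \tag{2.15}$$

The spectral theorem gives

$$\|p'(t)\|+\|\Lambda p(t)\|+t\|\Lambda^2p(t)\|\le Ct^{-1/8}\|y_0\|.$$

Hence $\hat y\in Y$ and $\hat u\in\mathcal U_{1/2}$. By (2.10) with $\rho=(t/T)^{1/2}$, we have $\|\hat v(t)\|\le Ct^{-3/8}\|y_0\|$, so $\|\hat v\|_{\mathcal V}\le C\|y_0\|$. The function $p$ is the adjoint state of $\hat y$ and takes values in $W$. This proves the last two identities in (2.13).

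Since $p''=\Lambda^2p$, formula (2.9) gives, for $t>0$ and $\varphi\in\mathcal D$,

$$\frac{d}{dt}(\hat y,\varphi)+(\hat y,L\varphi)=(Lp,L\varphi)-(\Lambda^2p,\varphi)=\langle\hat u,B^*\varphi\rangle+(\hat v,K\varphi).$$

So $d=\hat y-h-S\hat u-Z\hat v\in Y$ solves the homogeneous equation. Expanding in eigenfunctions of $L$, we find $d(t)=e^{-tL}d_0$ with $d_0\in D(L^{1/2})^*=(H^1_{\Gamma_0})^*$. By (2.14), $(\hat y(t),\psi)\to(y_0,\psi)$ as $t\to0$ for every $\psi\in W$. Thus $d_0$ vanishes on $W$, and $d_0=0$ by Lemma 2.3(v).

This proves (2.13), and $(\hat y,\hat u)\in\mathcal G_0$ by Proposition 2.4. Testing (2.4) with $p$ shows that $(y,\hat y)+(u,\hat u)$ is constant on $\mathcal G_0$. Hence $(\hat y,\hat u)$ is its element of least norm. Uniqueness of $\hat v$ follows from the injectivity of $Z$.

*Step 3.* Let $\{\psi_j\}$ be an orthonormal basis with $\Lambda\psi_j=\mu_j\psi_j$. The datum $y_0=\mu_j\coth(T\mu_j)\psi_j+L\psi_j$ gives $p_0=\psi_j$ and

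$$\hat v(t)=\frac{\sinh((T-t)\mu_j)}{\sinh(T\mu_j)}\Upsilon\psi_j.$$

Nonzero functions of this form with distinct $\mu_j$ are linearly independent. It remains to show that $\Upsilon\psi_j\neq0$ for infinitely many $j$.

Otherwise, (2.9) with $\varphi=\sigma$ gives $|(\Lambda^2\psi,\sigma)|\le C\|\Lambda\psi\|$ for all finite sums $\psi$ of eigenvectors. This implies $\sigma\in D(\Lambda)=W$, contradicting $K\sigma=1$. □

## 3 The approximating problems

We return to assumptions (H0)–(H3). Put

$$\beta_\varepsilon=\frac{1-\vartheta_\varepsilon}{\vartheta_\varepsilon},\qquad\Gamma^\varepsilon=\{x\in\Gamma_0:\operatorname{dist}(x,\Gamma_1)<\varepsilon\}.$$

Then $1+\beta_\varepsilon=\vartheta_\varepsilon^{-1}\le\varepsilon^{-1}$, with equality on $\Gamma_0\setminus\Gamma^\varepsilon$, and $\beta_\varepsilon\le2\varepsilon$ on $\Gamma_1$. Let $1+L_\varepsilon$ be the operator associated with the form

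$$b_\varepsilon(y,\varphi)=(y,\varphi)+a(y,\varphi)+\int_{\partial\Omega}\beta_\varepsilon\,y\cdot\varphi$$

on $H^1$, and let $\|\varphi\|_\varepsilon^2=b_\varepsilon(\varphi,\varphi)$. Dividing the boundary condition in (1.2) by $\vartheta_\varepsilon$ gives the variational problem

$$y'+L_\varepsilon y=B_\varepsilon u,\quad y(0)=y_0,\qquad B_\varepsilon^*\varphi=\Big(\frac{\varphi|_{\Gamma_0}}{\vartheta_\varepsilon},\frac{\mathcal N^*\varphi}{1-\varepsilon}\Big). \tag{3.1}$$

For each $u\in\mathcal U_0$ it has a unique variational solution $y=h_\varepsilon+S_\varepsilon u$, where $h_\varepsilon=e^{-tL_\varepsilon}y_0$. We have $S_\varepsilon^*f=B_\varepsilon^*p_\varepsilon$, where $p_\varepsilon$ is the adjoint state of $f$ for $L_\varepsilon$. The boundary term is symmetric and nonnegative, so the resolvent bound and (2.2) hold for $L_\varepsilon$ uniformly in $\varepsilon$.

**Lemma 3.1** *For every $\varphi\in H^1$,*

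$$\|\varphi\|_{H^1}+\varepsilon^{-1/2}\|\varphi\|_{L^2(\Gamma_0)}\le C\|\varphi\|_\varepsilon.$$

**Proof.** The first term is controlled by (H2). By (H3), for $x\in\Gamma_0$ the set $(\Gamma_0\setminus\Gamma^\varepsilon)\cap B(x,2\varepsilon/c_0)$ has measure at least $c\varepsilon^{n-1}$. Average the inequality $|\varphi(x)|^2\le2|\varphi(x')|^2+2|\varphi(x)-\varphi(x')|^2$ over $x'$ in this set, and integrate in $x$. This gives

$$\int_{\Gamma_0}|\varphi|^2\le C\int_{\Gamma_0\setminus\Gamma^\varepsilon}|\varphi|^2+C\varepsilon\iint_{\partial\Omega\times\partial\Omega}\frac{|\varphi(x)-\varphi(x')|^2}{|x-x'|^n}.$$

By the trace theorem the right side is at most $C\varepsilon\|\varphi\|_\varepsilon^2$. □

We transfer test functions from the mixed problem to the Robin problem by

$$E_\varepsilon=(1+L_\varepsilon^*)^{-1}(1+L^*).$$

By (2.1), for $\psi\in\mathcal D$ the difference $w=E_\varepsilon\psi-\psi$ satisfies

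$$b_\varepsilon(\varphi,w)=l_\psi(\varphi):=\langle\varphi,\gamma\psi\rangle-\int_{\Gamma_1}\beta_\varepsilon\,\varphi\cdot\psi\qquad\forall\varphi\in H^1. \tag{3.2}$$

Put $\delta_\varepsilon=\varepsilon+\|E_\varepsilon-I\|_{\mathcal L(\mathcal D,H^1)}$.

**Proposition 3.2** (i) *We have $\delta_\varepsilon\to0$ and $\|B_\varepsilon^*E_\varepsilon-B^*\|_{\mathcal L(\mathcal D,U_{-1/2})}\le C\delta_\varepsilon$.*

(ii) *If $0\le s\le1/2$ and $\psi\in\mathcal D_s$, then $B_\varepsilon^*E_\varepsilon\psi\to B^*\psi$ strongly in $U_{-s}$.*

**Proof.** For $g\in H^{-1/2}$, let $w_g\in H^1$ solve $b_\varepsilon(\varphi,w_g)=\langle\varphi,g\rangle$ for all $\varphi\in H^1$. Put $\mathcal T_\varepsilon g=\vartheta_\varepsilon^{-1}w_g|_{\Gamma_0}$. Isolating the integral over $\Gamma_0$ in the equation, we get

$$\|\mathcal T_\varepsilon g-g\|_{H^{-1/2}}\le C\|w_g\|_{H^1}\le C\|g\|_{H^{-1/2}}. \tag{3.3}$$

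If $g\in L^2(\Gamma_0)$, take $\varphi=w_g$ and use Lemma 3.1 only for the integral over $\Gamma^\varepsilon$. Then

$$\|w_g\|_\varepsilon\le\varepsilon^{1/2}\big((1-\varepsilon)^{-1/2}\|g\|+C\|g\|_{L^2(\Gamma^\varepsilon)}\big). \tag{3.4}$$

By density, $w_g\to0$ in $H^1$ for every $g\in H^{-1/2}$, uniformly on compact sets. Moreover, (3.2) gives

$$\|w-w_{\gamma\psi}\|_\varepsilon\le C\varepsilon\|\psi\|_{H^1}. \tag{3.5}$$

Since $\gamma$ is compact, $\delta_\varepsilon\to0$. The estimate in (i) follows by isolating the integral over $\Gamma_0$ in (3.2).

For (ii), note that $\|\mathcal T_\varepsilon g\|\le(\varepsilon^{-1/2}+C\varepsilon^{1/2})\|w_g\|_\varepsilon$. The sets $\Gamma^\varepsilon$ decrease to the empty set. By (3.4), the operators $\mathcal T_\varepsilon$ are uniformly bounded on $L^2(\Gamma_0)$ and

$$\limsup_{\varepsilon\to0}\|\mathcal T_\varepsilon g\|\le\|g\|.$$

By (3.3) the weak limit of $\mathcal T_\varepsilon g$ is $g$, so the convergence is strong in $L^2(\Gamma_0)$. By interpolation the operators are uniformly bounded on $H^{-s}$, and by density they converge strongly to the identity there.

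Finally, (3.5) and Lemma 3.1 give $\|\vartheta_\varepsilon^{-1}E_\varepsilon\psi-\mathcal T_\varepsilon\gamma\psi\|_{L^2(\Gamma_0)}\le C\varepsilon^{1/2}\|\psi\|_{H^1}$. The Neumann component converges by (i). □

**Proposition 3.3** *We have $h_\varepsilon\to h$ in $Y$ and $S_\varepsilon\to S$ in $\mathcal L(\mathcal U_{1/2},Y)$.*

**Proof.** For $\lambda=1+i\tau$ put $R=(\lambda+L)^{-1}$ and $R_\varepsilon=(\lambda+L_\varepsilon)^{-1}$. The identity

$$R_\varepsilon-R=(I-i\tau R_\varepsilon)\big[(1+L_\varepsilon)^{-1}-(1+L)^{-1}\big](I-i\tau R)$$

and the resolvent bounds give $\|R_\varepsilon-R\|\le C\min\{\delta_\varepsilon,|\lambda|^{-1}\}$. By Plancherel's theorem, $h_\varepsilon\to h$ and $\|p_\varepsilon-p\|\le C\delta_\varepsilon\|f\|$.

The function $\tilde p_\varepsilon=E_\varepsilon^{-1}p_\varepsilon$ therefore satisfies

$$\|\tilde p_\varepsilon\|_{L^2(0,T;\mathcal D)}\le C\|f\|,\qquad\|\tilde p_\varepsilon-p\|\le C\delta_\varepsilon\|f\|. \tag{3.6}$$

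Write

$$S_\varepsilon^*f-S^*f=(B_\varepsilon^*E_\varepsilon-B^*)\tilde p_\varepsilon+B^*(\tilde p_\varepsilon-p).$$

The first term is $O(\delta_\varepsilon\|f\|)$ in $\mathcal U_{-1/2}$. By compactness, for each $\omega>0$ we have $\|B^*\psi\|_{U_{-1/2}}\le\omega\|\psi\|_{\mathcal D}+C_\omega\|\psi\|$. So (3.6) shows that the second term also tends to zero, uniformly for $\|f\|\le1$. □

Under (H4) we can describe the Robin flux precisely. On $\Gamma_0$ define

$$k_\rho=\zeta(\xi)\,\xi^{-1/2}\,\mathbf 1_{\{\xi>\rho\}},\qquad0<\rho\le1.$$

**Lemma 3.4** *Assume (H4). For $\psi\in\mathcal D$ put $\kappa=K\psi$, $g_\rho=\kappa k_\rho+\gamma^\flat\psi$ and $\mathfrak m_\rho=\|\kappa\|+\rho^{1/2}\|\psi\|_{\mathcal D}$. Then, for all $\varphi\in H^1$,*

$$\|g_\rho\|\le CM_\rho(\psi),\qquad|\langle\varphi,\gamma\psi-g_\varepsilon\rangle|\le C\varepsilon^{1/2}\|\kappa\|\,\|\varphi\|_\varepsilon. \tag{3.7}$$

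*Moreover,*

$$\|\vartheta_\varepsilon^{-1}E_\varepsilon\psi-g_\varepsilon\|_{L^2(\Gamma_0)}\le C\mathfrak m_\varepsilon,\qquad\delta_\varepsilon\le C\varepsilon^{1/2}. \tag{3.8}$$

**Proof.** Extend $\Psi=\zeta\psi$ by zero for $r\ge r_0$, and set

$$\phi_\rho=(\partial_\eta\Psi)(z,\xi,\eta+\rho)-\mathbf n\cdot\nabla((1-\zeta)\psi).$$

We use Lemma 2.3(i), estimating the $z$-derivatives directly and the other derivatives through $\Psi=\kappa\sigma+\psi^\flat$. Since $\int_{\eta>\rho}|\nabla^2\sigma|^2\le C/\rho$, we get

$$\|\phi_\rho\|\le C\|\psi\|_{H^1},\qquad\|\phi_\rho\|_{H^1}\le C\rho^{-1/2}\mathfrak m_\rho. \tag{3.9}$$

For $\xi>0$ we have $|\partial_\eta\sigma(\xi,\rho)-k_\rho(\xi)|\le C\rho(\xi+\rho)^{-3/2}$. The traces of $\partial_\eta\psi^\flat$ at heights $0$ and $\rho$ differ in $L^2$ by at most $C\rho^{1/2}\|\psi\|_{\mathcal D}$. Hence

$$\|\phi_\rho-g_\rho\|_{L^2(\Gamma_0)}\le C\mathfrak m_\rho. \tag{3.10}$$

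As $\mathfrak m_\rho\le CM_\rho(\psi)$, the first estimate in (3.7) follows from (3.9), (3.10) and the multiplicative trace inequality. The second follows from Lemma 3.1 and the scaled trace inequality on each slice,

$$\int_0^\varepsilon\xi^{-1/2}|\varphi(\xi,0)|\,d\xi\le C\big(\varepsilon^{1/2}\|\nabla\varphi\|_{L^2(Q_\varepsilon)}+\|\varphi(\cdot,0)\|_{L^2(0,\varepsilon)}\big).$$

Since $\Gamma^\varepsilon\subset\{0<\xi<2\varepsilon\}$, (2.8) gives $\|g_\varepsilon\|_{L^2(\Gamma^\varepsilon)}\le C\mathfrak m_\varepsilon$. By (3.10) the same bound holds for $\phi_\varepsilon$. The functions $\varepsilon/\vartheta_\varepsilon$ and $\varepsilon\beta_\varepsilon$ take values in $[0,1]$, and on $\Gamma_0\setminus\Gamma^\varepsilon$ they equal $1$ and $1-\varepsilon$. Therefore

$$\|g_\varepsilon-\varepsilon\vartheta_\varepsilon^{-1}\phi_\varepsilon\|_{L^2(\Gamma_0)}+\|g_\varepsilon-\varepsilon\beta_\varepsilon\phi_\varepsilon\|_{L^2(\Gamma_0)}\le C\mathfrak m_\varepsilon. \tag{3.11}$$

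By (3.2), the remainder $e=E_\varepsilon\psi-\psi-\varepsilon\phi_\varepsilon$ satisfies

$$b_\varepsilon(\varphi,e)=\langle\varphi,\gamma\psi-g_\varepsilon\rangle+\int_{\Gamma_0}(g_\varepsilon-\varepsilon\beta_\varepsilon\phi_\varepsilon)\varphi-\varepsilon(\varphi,\phi_\varepsilon)_{H^1}-\int_{\Gamma_1}\beta_\varepsilon(\psi+\varepsilon\phi_\varepsilon)\varphi.$$

By (3.7), (3.9), (3.11) and Lemma 3.1, each term is at most $C\varepsilon^{1/2}\mathfrak m_\varepsilon\|\varphi\|_\varepsilon$. Thus $\|e\|_\varepsilon\le C\varepsilon^{1/2}\mathfrak m_\varepsilon$, and $\|e/\vartheta_\varepsilon\|_{L^2(\Gamma_0)}\le C\mathfrak m_\varepsilon$. Together with (3.9) and (3.11), this proves (3.8). □

Define $I_\varepsilon:\mathcal V\to\mathcal U_0$ by $I_\varepsilon v=(k_\varepsilon v,0)$. We have $\int k_\varepsilon^2\,d\xi=\ell+O(1)$, the surface density is $1+O(\xi)$, and $k_\varepsilon$ is bounded in $L^{4/3}(0,r_0)$. With Lemma 2.3(ii), these facts give

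$$|(I_\varepsilon v,I_\varepsilon v')-\ell(v,v')|\le C\|v\|\|v'\|,\qquad|(I_\varepsilon v,S^\flat f)|\le C\|v\|\|f\|. \tag{3.12}$$

**Proposition 3.5** *Assume (H4). For every $f\in Y$,*

$$\|S_\varepsilon^*f-I_\varepsilon Z^*f-S^\flat f\|_{\mathcal U_0}\le C\big(\|Z^*f\|+\varepsilon^{1/16}\|f\|\big). \tag{3.13}$$

**Proof.** Let $\|f\|=1$. By (3.6) and (3.8), the function $\tilde p_\varepsilon-p$ is $O(1)$ in $L^2(0,T;\mathcal D)$ and $O(\varepsilon^{1/2})$ in $Y$. It is therefore $O(\varepsilon^{1/4})$ in $L^2(0,T;H^1)$, and so is $p_\varepsilon-p$. This settles the Neumann component.

Lemma 2.3(iii), with $\rho=\varepsilon^{1/4}$, gives

$$\|K(\tilde p_\varepsilon-p)\|\le C\varepsilon^{1/8},\qquad\|\gamma^\flat(\tilde p_\varepsilon-p)\|\le C\varepsilon^{1/16}.$$

Apply (3.8) to $\tilde p_\varepsilon(t)$, integrate in time, and use $\ell^{1/2}\varepsilon^{1/8}\le C\varepsilon^{1/16}$. □

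**Proposition 3.6** *Assume (H4) and let $0<s\le1/2$. Then*

$$\|h_\varepsilon-h\|\le C\varepsilon^{1/2}\|y_0\|,\qquad c\,\varepsilon^s\le\|S_\varepsilon-S\|_{\mathcal L(\mathcal U_s,Y)}\le C\varepsilon^s.$$

**Proof.** *Step 1: the resolvents.* For $\varepsilon\le\rho\le1$ we have $\|g_\varepsilon-g_\rho\|\le C\|\kappa\|\sqrt{\log(\rho/\varepsilon)}$. Hence (3.7) and Lemma 3.1 imply

$$|l_\psi(\varphi)|\le C\varepsilon^{1/2}\big(1+\sqrt{\log(\rho/\varepsilon)}\big)M_\rho(\psi)\|\varphi\|_\varepsilon\le C(\varepsilon\rho)^{1/4}M_\rho(\psi)\|\varphi\|_\varepsilon. \tag{3.14}$$

Take $\lambda=1+i\tau$ and $\rho=|\lambda|^{-1/2}$. We claim that

$$\|(R_\varepsilon-R)f\|\le C\varepsilon^{1/2}\cdot\begin{cases}\rho^{3/2}\|f\|,&f\in H,\\ \rho^{5/2}\|f\|_{H^1},&f\in H^1_0,\\ \rho^{2}\|f\|_{H^1},&f\in H^1.\end{cases} \tag{3.15}$$

Suppose first that $\rho\ge\varepsilon$, and extend all forms bilinearly to complex functions. With $\psi=Rf$ and $w=(R_\varepsilon-R)f$, we have

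$$b_\varepsilon(\varphi,w)+i\tau(\varphi,w)=l_\psi(\varphi).$$

Taking $\varphi=\bar w$ and real parts gives $\|w\|_\varepsilon\le C(\varepsilon\rho)^{1/4}M_\rho(\psi)$. Taking $\varphi=\tilde\psi=R\tilde f$ and using (2.1) gives

$$(w,\tilde f)=l_{\tilde\psi}(w)-\int_{\Gamma_1}\beta_\varepsilon\psi\tilde\psi.$$

By (3.14), $|(w,\tilde f)|\le C(\varepsilon\rho)^{1/2}M_\rho(Rf)M_\rho(R\tilde f)$. The spectral theorem gives $M_\rho(Rf)\le C\rho^{1/2}\|f\|$, and $M_\rho(Rf)\le C\rho^{3/2}\|f\|_{H^1}$ if $f\in H^1_0$. The first two bounds in (3.15) follow.

If $\rho<\varepsilon$, they follow from

$$\|R_\varepsilon\|\le\rho^2,\qquad\|R_\varepsilon f-\lambda^{-1}f\|\le C\rho^3\|L_\varepsilon^{1/2}f\|=C\rho^3\|\nabla f\|\quad(f\in H^1_0),$$

and the same estimates for $R$.

For the third bound put $f_2=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\rho\}f\in H^1_0$. Then $\|f-f_2\|\le C\rho^{1/2}\|f\|_{H^1}$ and $\|f_2\|_{H^1}\le C\rho^{-1/2}\|f\|_{H^1}$, and we apply the first two bounds.

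*Step 2: upper bounds.* The first line of (3.15) and Plancherel's theorem give the estimate for $h_\varepsilon-h$.

By (2.3), the Laplace multiplier of $S$ is $(I-i\tau R)G$. That of $S_\varepsilon$ is $(I-i\tau R_\varepsilon)G_\varepsilon$, where $G_\varepsilon=(1+L_\varepsilon)^{-1}B_\varepsilon$. Their difference is

$$(I-i\tau R_\varepsilon)(G_\varepsilon-G)-i\tau(R_\varepsilon-R)G.$$

By Proposition 3.2(i), (3.8) and duality, the first term is $O(\varepsilon^{1/2})$ in $\mathcal L(U_{1/2},H)$. So is the second, by the last line of (3.15) and $G\in\mathcal L(U_{1/2},H^1)$. This proves the upper bound for $s=1/2$.

By (3.13), $S_\varepsilon-S_{\varepsilon/2}$ is uniformly bounded in $\mathcal L(\mathcal U_0,Y)$. By interpolation it is $O(\varepsilon^s)$ in $\mathcal L(\mathcal U_s,Y)$. Summing over the parameters $2^{-k}\varepsilon$ proves the upper bound for all $s>0$.

*Step 3: lower bound.* Fix nonzero functions $\theta\in C_c^\infty(0,T)$ and $0\le\omega\in C_c^\infty(0,1/2)$. Let $f$ have adjoint state $\theta\sigma$, and take $u=(\theta(t)\omega(\xi/\varepsilon),0)$. Then

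$$\|u\|_{\mathcal U_s}\le C\varepsilon^{1/2-s},\qquad(Su,f)\ge c\,\varepsilon^{1/2}.$$

On the support of $u$ we have $\vartheta_\varepsilon\ge1/2$. Since $\int_0^T\|p_\varepsilon\|_\varepsilon^2\,dt\le C$, Lemma 3.1 gives

$$|(S_\varepsilon u,f)|\le2\|u\|\,\|p_\varepsilon\|_{L^2((0,T)\times\Gamma_0)}\le C\varepsilon.$$

The lower bound follows. □

## 4 Γ-convergence

Fix $s\in[0,1/2]$. Let $\chi_{\mathcal A}$ be $0$ on a set $\mathcal A$ and $+\infty$ elsewhere. On $Y\times\mathcal U_s$ define

$$F_\varepsilon=J+\chi_{\{y=h_\varepsilon+S_\varepsilon u\}},\qquad F=J+\chi_{\mathcal G_s}.$$

The cost $J$ is the squared norm of $Y\times\mathcal U_s$, and both constraints are nonempty closed affine spaces. So there are unique optimal pairs $(\hat y_\varepsilon,\hat u_\varepsilon)$ and $(\hat y,\hat u)$. We denote the minima by $m_\varepsilon$ and $m$.

**Theorem 4.1** *Assume (H0)–(H3) and let $0\le s\le1/2$. Then $F_\varepsilon$ Γ-converges to $F$ in the sense of Mosco. Moreover,*

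$$m_\varepsilon\to m,\qquad(\hat y_\varepsilon,\hat u_\varepsilon)\to(\hat y,\hat u)\quad\text{strongly in }Y\times\mathcal U_s.$$

*For $s=1/2$ the limit constraint is the usual mixed problem $y=h+Su$.*

**Proof.** Suppose that $(y_\varepsilon,u_\varepsilon)\rightharpoonup(y,u)$ and $y_\varepsilon=h_\varepsilon+S_\varepsilon u_\varepsilon$. Let $\psi\in\mathcal D_s$ and $\theta\in C^1[0,T]$ with $\theta(T)=0$. Testing (3.1) with $\theta E_\varepsilon\psi$ gives

$$(y_\varepsilon,-\theta'E_\varepsilon\psi+\theta L_\varepsilon^*E_\varepsilon\psi)=\theta(0)(y_0,E_\varepsilon\psi)+\int_0^T\theta\,\langle u_\varepsilon,B_\varepsilon^*E_\varepsilon\psi\rangle\,dt.$$

We have $L_\varepsilon^*E_\varepsilon\psi=L^*\psi+\psi-E_\varepsilon\psi$. By Proposition 3.2, every factor containing $\psi$ converges strongly. In the limit we obtain (2.4), so $(y,u)\in\mathcal G_s$. Weak lower semicontinuity of $J$ now proves condition (i) of Definition 1.1.

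By Proposition 3.3, the distance of any point of $\mathcal G_{1/2}$ from $\{y=h_\varepsilon+S_\varepsilon u\}$ tends to zero. By Proposition 2.2 the same holds for any point of $\mathcal G_s$. Continuity of $J$ gives condition (ii) on $\mathcal G_s$; outside $\mathcal G_s$ it follows from (i).

Condition (ii) implies $\limsup m_\varepsilon\le m$, so the optimal pairs are bounded. By (i), their only weak cluster point is $(\hat y,\hat u)$, and $m_\varepsilon\to m$. Convergence of the norms then gives strong convergence. □

**Remark 4.2** The choice $s=1/2$, $X=[H^{1/2}_{00}(\Gamma_1)]^*$ is the full energy space. Mosco convergence also holds if $U_{1/2}$, with its norm in the cost, is replaced by any continuously embedded Banach space. Indeed, both conditions follow directly from Proposition 3.3, with constant recovery controls. For the space $V$ this contains [1, Theorem 4.6].

**Theorem 4.3** *Assume (H0)–(H4) and let $0<s\le1/2$. Then the limit constraint is $y=h+Su$, the norm of $S_\varepsilon-S$ in $\mathcal L(\mathcal U_s,Y)$ has exact order $\varepsilon^s$, and*

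$$\|\hat y_\varepsilon-\hat y\|_Y+\|\hat u_\varepsilon-\hat u\|_{\mathcal U_s}\le C\varepsilon^s\|y_0\|,\qquad|m_\varepsilon-m|\le C\varepsilon^s\|y_0\|^2.$$

**Proof.** The first two claims are in Propositions 2.4 and 3.6. Let $\dagger$ denote the Hilbert adjoint relative to $\mathcal U_s$. Then

$$\hat y_\varepsilon=(I+S_\varepsilon S_\varepsilon^\dagger)^{-1}h_\varepsilon,\qquad\hat u_\varepsilon=-S_\varepsilon^\dagger\hat y_\varepsilon, \tag{4.1}$$

and the same formulas hold for the limit problem. The inverses have norm at most $1$, so the estimates follow from Proposition 3.6. □

We come to the critical case.

**Theorem 4.4** *Assume (H0)–(H4) and let $s=0$. Let $\hat v$ be the interface control of Theorem 2.6, so that $\hat y=h+S\hat u+Z\hat v$. Then, for every $y_0\in H$, as $\varepsilon\to0^+$,*

$$m_\varepsilon=m+\frac{\|\hat v\|^2}{|\log\varepsilon|}+o\Big(\frac1{|\log\varepsilon|}\Big), \tag{4.2}$$

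$$\|\hat y_\varepsilon-\hat y\|_Y+\Big\|\hat u_\varepsilon-\hat u-\frac{(k_\varepsilon\hat v,0)}{|\log\varepsilon|}\Big\|_{\mathcal U_0}=o\big(|\log\varepsilon|^{-1/2}\big). \tag{4.3}$$

*In particular, $|\log\varepsilon|^{1/2}\|\hat u_\varepsilon-\hat u\|_{\mathcal U_0}\to\|\hat v\|$. The data $y_0$ for which $\hat v=0$ form a closed subspace of infinite codimension in $H$.*

**Proof.** The last statement is Theorem 2.6(ii). In the rest of the proof, constants may depend on $y_0$. Put

$$f_\varepsilon=\hat y-\hat y_\varepsilon,\qquad d_\varepsilon=\hat u_\varepsilon-\hat u.$$

By (2.13) and (4.1), which also holds for $s=0$,

$$d_\varepsilon=S_\varepsilon^*f_\varepsilon+\omega_1,\qquad f_\varepsilon+S_\varepsilon d_\varepsilon=Z\hat v+\omega_2, \tag{4.4}$$

where

$$\omega_1=S^\flat\hat y-S_\varepsilon^*\hat y,\qquad\omega_2=h-h_\varepsilon+(S-S_\varepsilon)\hat u.$$

Since $Z^*\hat y=0$, (3.13) gives $\omega_1=O(\varepsilon^{1/16})$. Since $\hat u\in\mathcal U_{1/2}$, Proposition 3.6 gives $\omega_2=O(\varepsilon^{1/2})$. Also $\|S_\varepsilon\|_{\mathcal L(\mathcal U_0,Y)}\le C\ell^{1/2}$ by (3.12) and (3.13). Eliminating $d_\varepsilon$, we obtain

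$$(f_\varepsilon,g)+(S_\varepsilon^*f_\varepsilon,S_\varepsilon^*g)=(\hat v,Z^*g)+O(\varepsilon^{1/32}\|g\|)\qquad\forall g\in Y. \tag{4.5}$$

Let $e_\varepsilon^2=\|f_\varepsilon\|^2+\|S_\varepsilon^*f_\varepsilon\|^2$. By (3.12) and (3.13), $\ell^{1/2}\|Z^*f_\varepsilon\|\le Ce_\varepsilon$. Taking $g=f_\varepsilon$ in (4.5) gives $e_\varepsilon\le C\ell^{-1/2}$. Hence $v_\varepsilon=\ell Z^*f_\varepsilon$ is bounded in $\mathcal V$, and

$$\ell e_\varepsilon^2=(\hat v,v_\varepsilon)+o(1). \tag{4.6}$$

Formula (3.13) now reads

$$S_\varepsilon^*f_\varepsilon=\ell^{-1}I_\varepsilon v_\varepsilon+S^\flat f_\varepsilon+O(\ell^{-1}). \tag{4.7}$$

For fixed $g$ we have $S_\varepsilon^*g=I_\varepsilon Z^*g+O(1)$. Inserting this and (4.7) into (4.5), and using (3.12), we find

$$(v_\varepsilon,Z^*g)\to(\hat v,Z^*g).$$

The range of $Z^*$ is dense, so $v_\varepsilon\rightharpoonup\hat v$. By (4.6), $\ell e_\varepsilon^2\to\|\hat v\|^2$.

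On the other hand, (4.7) and (3.12) give

$$\ell e_\varepsilon^2=\|v_\varepsilon\|^2+\ell\|f_\varepsilon\|^2+\ell\|S^\flat f_\varepsilon\|^2+O(\ell^{-1/2}).$$

It follows that $v_\varepsilon\to\hat v$ strongly and $\ell\|f_\varepsilon\|^2\to0$. With (4.4) and (4.7), this proves (4.3) and $\ell\|d_\varepsilon\|^2\to\|\hat v\|^2$.

Finally,

$$m_\varepsilon-m=\|f_\varepsilon\|^2+\|d_\varepsilon\|^2+2\big[(d_\varepsilon,\hat u)-(f_\varepsilon,\hat y)\big].$$

Multiply the second identity in (4.4) by $\hat y$, and use $Z^*\hat y=0$ and $S_\varepsilon^*\hat y=-\hat u-\omega_1$. The bracket then equals $-(d_\varepsilon,\omega_1)-(\omega_2,\hat y)=O(\varepsilon^{1/16})$. This proves (4.2). □

**Remark 4.5** In the setting of Theorem 4.4, suppose that $\hat v\ne0$. The limit control $\hat u$ belongs to the energy space, but the optimal states do not converge to $h+S\hat u$. Since $\hat y$ is orthogonal to $Z\hat v$,

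$$J(h+S\hat u,\hat u)=m+\|Z\hat v\|^2>m.$$

By Proposition 2.2, the infimum of the $L^2$ cost $J(h+Su,u)$ over $u\in\mathcal U_{1/2}$ equals $m$. It is not attained, because the unique minimizer on $\mathcal G_0$ lies outside $\mathcal G_{1/2}$. Thus the limit of the optimal Robin controls is strictly suboptimal for the usual mixed problem, and the interface control cannot be omitted from the Γ-limit.
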